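# REFERENCE-BASED COMPRESSED SENSING WITHOUT ORACLE WEIGHTS: A KRAFT INEQUALITY FOR CONVEX REGULARIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex objective that needs the fewest measurements usually depends on the unknown signal. In reference-based compressed sensing, for example, the best weights for $\ell_1$-$\ell_1$ minimization require an oracle. We show that such an oracle can be removed at the cost of a constant factor and the length of its message. Given any convex regularizers $f_j$ and any lengths $L_j$ with $\sum_j e^{-L_j}\le1$, there is a single convex regularizer whose sample complexity bound, at every signal, is at most $34\min_j(D_j+2L_j)$. Here $D_j$ is the standard subdifferential bound for $f_j$ at that signal. For any union of $K$ affine subspaces of dimension $k$, we obtain a sharper bound, at most $2k+2\sqrt{k\log K}+2\log K$, which is optimal for orthogonal subspaces as $K\to\infty$. Finally, for any signal distribution, an optimal transport potential minimizes the average bound up to a factor 34. The guarantees concern Gaussian measurements of a fixed signal, and the regularizers are not claimed to be efficiently computable.

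***Index Terms***— Compressed sensing, prior information, sample complexity, convex regularization, optimal transport.

## 1. INTRODUCTION

Compressed sensing [1, 2] reconstructs a structured signal $x^\star\in\mathbb R^n$ from $m<n$ measurements $y=Ax^\star$, typically by solving

$$\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ Ax=y. \tag{1}$$

Throughout, the entries of $A$ are i.i.d. $\mathcal N(0,1/m)$, and a *regularizer* is any closed proper convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Problem (1) succeeds with high probability once $m$ slightly exceeds

$$D(f,x^\star):=\mathbb E\,\operatorname{dist}\big(Z,\partial f(x^\star)\big)^2,\qquad Z\sim\gamma:=\mathcal N(0,I_n), \tag{2}$$

where $D=\infty$ if the subdifferential is empty [3–5]. When $f$ is finite and properly scaled, and $x^\star$ is not a minimizer of $f$, this bound is essentially tight (Section 3.2).

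Mota, Weizman, Deligiannis, Eldar, and Rodrigues [6] proposed designing $f$ by minimizing a sample complexity bound. Given a reference signal $\overline x$, they considered

$$f(x)=\|d\circ x\|_1+\|w\circ(x-\overline x)\|_1 \tag{3}$$

and showed that suitable weights $d,w\ge0$ make the number of measurements independent of $n$. Those weights depend on $x^\star$, and the guarantee for their reweighting scheme assumes that the supports of $x^\star$ and $x^\star-\overline x$ have already been found.

The same difficulty arises whenever we have several candidate regularizers $f_1,f_2,\dots$ and do not know which one suits $x^\star$. The index may describe weights, a reference, a sparsifying basis, or a support. Adding the candidates is not a solution, because the unsuitable ones can spoil the sum. *Our goal is to find one convex regularizer that is nearly as good, at every signal, as the best candidate for that signal.*

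### 1.1. Overview and contributions

We show that this is always possible. Assign to the candidates code lengths, in nats, that satisfy Kraft's inequality

$$\sum_j e^{-L_j}\le 1. \tag{4}$$

Theorem 1 gives a regularizer $f$ such that, for all $x$,

$$D(f,x)\le 34\,\min_j\big\{D(f_j,x)+2L_j\big\}.$$

No incoherence, decomposability, or symmetry is assumed. If a larger factor in front of $D(f_j,x)$ is allowed, the price of the index drops to $2+\epsilon$ measurements per nat, and 2 is optimal.

For unions of affine subspaces we find the exact asymptotic worst case (Theorems 2 and 6). In particular, a convex program reconstructs each signal in an arbitrary union of $K$ subspaces of dimension $k$ from $O(k+\log K)$ measurements. Theorem 3 identifies a nearly optimal regularizer for an arbitrary signal distribution. Section 3 applies these results to reference signals and to other models, including matrices that are both sparse and of low rank.

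The construction has two steps:

1) For a random signal with finitely many values, we take the potential of the optimal transport between its distribution and $\gamma$. An entropy argument bounds the average of (2).
2) Because (2) is convex in $f$, a minimax argument turns these average bounds into one regularizer that satisfies the bound at every signal.

Step 2) proves existence only. Our results concern the number of measurements, and we make no claim about running time.

### 1.2. Related Work

Bounds of the form "dimension plus code length" are classical for *nonconvex* methods. They appear in sampling from unions of subspaces [7], model-based compressed sensing [8], structured sparsity [9], generative models [10], and model selection [11]. Kraft's inequality plays the same role in [9, 11] as it does here.

For convex programs, comparable bounds are known for particular structures, such as blocks and groups [12, 13] and reference signals [6, 14]. The closest general result we know is in [3]: a vertex of a vertex-transitive polytope with $K$ vertices can be reconstructed from about $9\log K$ measurements. Symmetry there gives all normal cones the same Gaussian measure. We obtain prescribed measures by optimal transport instead, and go beyond finite models. For simultaneous structures, [15] showed that combining norms does no better, in order, than the best single norm. A better norm for sparse rank-one matrices was given in [16], with a bound that depends on how flat the factors are.

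Optimal convex regularizers have been studied under other criteria in [17, 18]. Limits of convex penalties, expressed through the distribution of the signal's entries, were established in [19, 20]. To our knowledge, no earlier result combines arbitrary convex regularizers with the guarantee above. Our entropy argument pairs a monotone map with a rotation of two Gaussian vectors, as does Rioul's proof of the entropy power inequality [21].

## 2. COMBINING CONVEX REGULARIZERS

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and all families are finite or countable. We call the following pairs *admissible*:

$$(c_1,c_2)=(34,\,68)\qquad\text{and}\qquad (c_1,c_2)=\big((11/\epsilon)^3,\ 2+\epsilon\big),\quad 0<\epsilon\le1 .$$

**Theorem 1.** *Let $f_j$ be regularizers on $\mathbb R^n$, let the lengths $L_j$ satisfy (4), and let $(c_1,c_2)$ be admissible. There is a regularizer $f$ such that*

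$$D(f,x)\le c_1D(f_j,x)+c_2L_j\qquad\text{for all }j\text{ and all }x\in\mathbb R^n .$$

If one of the $f_j$ is finite everywhere, then $f$ has a subgradient everywhere, so it is finite too.

For $k\ge1$ and $L\ge0$, let $s(k,L)$ be the solution $s\ge k$ of

$$s-k-k\log(s/k)=2L, \tag{5}$$

and define $\Psi(k,L):=k+s(k,L)$ and $\Psi(0,L):=2L$. Then

$$2k+2L\ \le\ \Psi(k,L)\ \le\ 2k+2\sqrt{kL}+2L\ \le\ 3(k+L). \tag{6}$$

The middle inequality follows from $1+2u+2u^2\le e^{2u}$ with $u=\sqrt{L/k}$.

**Theorem 2.** *Let $V_j\subseteq\mathbb R^n$ be affine subspaces of dimensions $k_j$, and let the $L_j$ satisfy (4). There is a regularizer $f$ such that*

$$D(f,x)\le\Psi(k_j,L_j)\qquad\text{for all }j\text{ and all }x\in V_j .$$

For every probability measure $\mu$ on $\mathbb R^n$, there is a convex function $\varphi:\mathbb R^n\to\mathbb R$, unique up to an additive constant, such that $\nabla\varphi(Z)\sim\mu$ [22, 23]. Let $\varphi^*$ be its convex conjugate, and set $f_\mu:=(1+\sqrt2)\,\varphi^*$.

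**Theorem 3.** *Let $X\sim\mu$. For all regularizers $f_j$ and all lengths satisfying (4),*

$$\mathbb E\,D(f_\mu,X)\le 34\ \mathbb E\min_j\big\{D(f_j,X)+2L_j\big\}.$$

*In particular, $f_\mu$ minimizes $\mathbb E\,D(f,X)$ over all regularizers $f$, up to a factor 34.*

**From the bound to reconstruction.** Define

$$\delta(f,x):=\mathbb E\operatorname{dist}\big(Z,\operatorname{cone}\partial f(x)\big)^2\le D(f,x).$$

The following consequence of Gordon's theorem [24] is proved in [3, 5]. Fix $x^\star$ and $t>0$, and suppose that $\theta:=\big(\sqrt{m-1}-\sqrt{\delta(f,x^\star)}-t\big)/\sqrt m$ is positive. Then, with probability at least $1-e^{-t^2/2}$,

$$\|A(x-x^\star)\|\ge\theta\|x-x^\star\|\qquad\text{whenever }f(x)\le f(x^\star).$$

Hence $x^\star$ is the unique solution of (1), with that probability, if

$$m\ge\big(\sqrt{D(f,x^\star)}+t\big)^2+2. \tag{7}$$

If instead $\|y-Ax^\star\|\le\sigma$, minimizing $f$ subject to $\|y-Ax\|\le\sigma$ gives an error of at most $2\sigma/\theta$.

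### 2.1. Step 1: Bound for a random signal

For a finite set $M\subset\mathbb R^n$ and a vector $a\in\mathbb R^M$, define

$$C_x(a):=\{u:\ \langle u,x'-x\rangle\le a_{x'}-a_x\ \text{ for all }x'\in M\},\qquad D_x(a):=\mathbb E\operatorname{dist}\big(Z,C_x(a)\big)^2 .$$

One should think of $a_x$ as the value of a regularizer at $x$, and of the *cell* $C_x(a)$ as its subdifferential. We have $C_x(\lambda a)=\lambda C_x(a)$ for $\lambda>0$. Also, for $x\ne x'$,

$$\langle u-u',x-x'\rangle>0\qquad\text{if }u\in\operatorname{int}C_x(a)\text{ and }u'\in C_{x'}(a). \tag{8}$$

We use two known results.

- **Optimal transport** [22, 23, 25]. For every probability vector $\mu>0$ on $M$, there is a vector $a$ with $\gamma(C_x(a))=\mu(x)$ for all $x\in M$. We call it a *transport vector* of $\mu$.
- **Talagrand's inequality** [26]. Any random vector $T$ can be coupled with a standard Gaussian vector $Z'$ so that $\mathbb E\|T-Z'\|^2\le2\,\mathrm{KL}(T)$.

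Here $\mathrm{KL}(T)$ is the relative entropy of the law of $T$ with respect to the standard Gaussian measure of the same dimension. We write $\mathrm{KL}(T\mid X)$ for the relative entropy of the conditional law, averaged over $X$. By the chain rule and convexity,

$$\mathrm{KL}(S,T)\ge\mathrm{KL}(S)+\mathrm{KL}(T\mid X)\qquad\text{if }X\text{ is a function of }S. \tag{9}$$

**Proposition 4.** *Let $a$ be a transport vector of $\mu$. Let $M'\subseteq M$ satisfy $\mu(M')\ge e^{-L}$, and let $X$ have law $\mu$ conditioned on $M'$.*

*(a) If $M'$ lies in an affine subspace of dimension $k$, then $\mathbb E\,D_X(a)\le\Psi(k,L)$.*

*(b) For each admissible pair there is a $\lambda>0$, depending only on the pair, such that every regularizer $f_0$ satisfies*

$$\mathbb E\,D_X(\lambda a)\le c_1\,\mathbb E\,D(f_0,X)+c_2L .$$

*For the pair $(34,68)$, one can take $\lambda=1+\sqrt2$.*

**Intuition.** Let $Y$ be a Gaussian vector conditioned to lie in the cells of $M'$, which costs at most $L$ nats. In case (a), $k$ coordinates of $Y$ identify its cell. The remaining coordinates are therefore nearly Gaussian within each cell, so the cell passes near a typical Gaussian vector. In case (b) there are no such coordinates. We create them by adding a second Gaussian vector, moving it into $\partial f_0(X)$, and rotating the pair.

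*Proof.* Write $C_x=C_x(a)$. Let $Y$ have law $\gamma$ conditioned on $\bigcup_{x\in M'}\operatorname{int}C_x$, and realize $X$ as the label of the cell containing $Y$. Then $\mathrm{KL}(Y)=-\log\mu(M')\le L$.

*(a)* Let $U$ be the projection of $Y$ onto the direction space $V$ of the affine subspace, and let $W$ be its projection onto $V^\perp$. Differences of points of $M'$ lie in $V$, so (8) shows that $U$ determines $X$. By (9),

$$\mathrm{KL}(U)+\mathrm{KL}(W\mid X)\le L .$$

Apply Talagrand's inequality to $W$, conditionally on $X$, and add an independent standard Gaussian vector in $V$. This produces $Z'\sim\gamma$, independent of $X$. Since $Y\in C_X$, with $\sigma:=\mathbb E\|U\|^2$ we get

$$\mathbb E\,D_X(a)\le\mathbb E\|Z'-Y\|^2\le k+\sigma+2L-2\,\mathrm{KL}(U).$$

This settles the case $k=0$. For $k\ge1$, Gaussian laws maximize entropy for a given second moment, so

$$2\,\mathrm{KL}(U)\ge\sigma-k-k\log(\sigma/k).$$

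Together with $\mathrm{KL}(U)\le L$, this gives $\sigma\le s:=s(k,L)$. Therefore

$$\mathbb E\,D_X(a)\le2k+k\log(\sigma/k)+2L\le 2k+k\log(s/k)+2L=k+s .$$

*(b)* We may assume that $\mathcal D:=\mathbb E\,D(f_0,X)$ is finite. Fix $0<\alpha\le1/\sqrt2$ and set

$$\beta=\sqrt{1-\alpha^2},\qquad\kappa=\beta/\alpha\ge1,\qquad\lambda=\beta/(1-\alpha).$$

Let $Z\sim\gamma$ be independent of $Y$, and let $G$ be its projection onto $\partial f_0(X)$. Decompose

$$Z-G=\overline v+\tilde v,\qquad \overline v:=\mathbb E[Z-G\mid X].$$

Then $\mathbb E[\tilde v\mid Y]=0$ and $\mathbb E\|\overline v\|^2+\mathbb E\|\tilde v\|^2=\mathcal D$. Define

$$S:=\alpha Y+\beta G,\qquad T:=(\beta S-Z+\overline v)/\alpha .$$

*The vector $S$ determines $X$.* The sets $\alpha\operatorname{int}C_x+\beta\,\partial f_0(x)$, $x\in M'$, are pairwise disjoint. Indeed, suppose that $\alpha u+\beta g=\alpha u'+\beta g'$ belongs to the sets of both $x$ and $x'\ne x$. Then

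$$\alpha\langle u-u',x-x'\rangle+\beta\langle g-g',x-x'\rangle=0 .$$

This is impossible: the first term is positive by (8), and the second is nonnegative because $\partial f_0$ is monotone.

*The pair $(S,T)$ is nearly Gaussian.* For fixed $Z$, the map $Y\mapsto S$ is injective, and on each cell it is a dilation by $\alpha$ followed by a translation. For fixed $S$, the vector $\overline v$ is fixed, so $Z\mapsto T$ is affine and multiplies volumes by $\alpha^{-n}$. Hence $(Y,Z)\mapsto(S,T)$ is injective and preserves volume. The two pairs thus have the same differential entropy, which is finite, and

$$2\,\mathrm{KL}(S,T)=2\,\mathrm{KL}(Y)+\mathbb E\big[\|S\|^2+\|T\|^2-\|Y\|^2-\|Z\|^2\big]. \tag{10}$$

In terms of the rotated vectors $S_0=\alpha Y+\beta Z$ and $T_0=\beta Y-\alpha Z$,

$$S=S_0-\beta\overline v-\beta\tilde v,\qquad T=T_0+\alpha\overline v-\beta\kappa\tilde v. \tag{11}$$

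We have $\|S_0\|^2+\|T_0\|^2=\|Y\|^2+\|Z\|^2$, as well as $\alpha T_0-\beta S_0=-Z$ and $\beta S_0+\beta\kappa T_0=\kappa Y$. The terms of (10) that are linear in $(\overline v,\tilde v)$ are therefore

$$-2\langle Z,\overline v\rangle-2\kappa\langle Y,\tilde v\rangle .$$

Both have mean zero, and so does $\langle\overline v,\tilde v\rangle$. Since $\beta^2+\beta^2\kappa^2=\kappa^2$, what remains is

$$2\,\mathrm{KL}(S,T)\le2L+\mathbb E\|\overline v\|^2+\kappa^2\,\mathbb E\|\tilde v\|^2\le2L+\kappa^2\mathcal D .$$

By (9), the same bound holds for $2\,\mathrm{KL}(T\mid X)$. Talagrand's inequality, applied conditionally on $X$, gives $Z'\sim\gamma$, independent of $X$, with $\mathbb E\|Z'-T\|^2\le2L+\kappa^2\mathcal D$. Let $\Delta:=Z'-T_0$. By (11) and $\alpha\le\beta\kappa$,

$$\big(\mathbb E\|\Delta\|^2\big)^{1/2}\le\sqrt{2L+\kappa^2\mathcal D}+\beta\kappa\sqrt{\mathcal D}. \tag{12}$$

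*Convexity removes the auxiliary vector.* By the definitions of $\Delta$ and $\lambda$,

$$Z'=\alpha(-Z)+(1-\alpha)\,\lambda Y+\Delta .$$

The function $\rho_X:=\operatorname{dist}(\cdot,\lambda C_X)$ is convex and 1-Lipschitz, and it vanishes at $\lambda Y$. Hence

$$\rho_X(Z')\le\alpha\,\rho_X(-Z)+\|\Delta\| .$$

Both $Z'$ and $-Z$ are standard Gaussian and independent of $X$. So $\rho_X(Z')$ and $\rho_X(-Z)$ have the same finite second moment, namely $\mathbb E\,D_X(\lambda a)$. Minkowski's inequality and (12) give

$$\mathbb E\,D_X(\lambda a)\le\frac{\big(\sqrt{2L+\kappa^2\mathcal D}+\beta\kappa\sqrt{\mathcal D}\big)^2}{(1-\alpha)^2}. \tag{13}$$

For $\alpha=1/\sqrt2$, we have $\kappa=1$ and $\lambda=1+\sqrt2$, and (13) is at most $(3+2\sqrt2)^2(2L+\mathcal D)\le34\,\mathcal D+68L$.

For $\alpha=\epsilon/9$, use $(p+q)^2\le p^2/(1-\alpha)+q^2/\alpha$, together with $\kappa\le1/\alpha$ and $(1-\alpha)^{-3}\le1+\epsilon/2$. Then (13) is at most

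$$\frac{2L+\alpha^{-3}\mathcal D}{(1-\alpha)^3}\le(2+\epsilon)L+(11/\epsilon)^3\,\mathcal D. \qquad\square$$

### 2.2. Step 2: From random signals to all signals

We pass to limits with the following observation. Suppose that every limit point of every sequence $u_N\in C_N$ lies in $C$. Then $\operatorname{dist}(z,C)\le\liminf_N\operatorname{dist}(z,C_N)$ for all $z$, and Fatou's lemma gives

$$\mathbb E\operatorname{dist}(Z,C)^2\le\liminf_N\ \mathbb E\operatorname{dist}(Z,C_N)^2. \tag{14}$$

In particular, $D(f,\cdot)$ is lower semicontinuous, because $\partial f$ has a closed graph.

We also note that a nonempty closed convex set $C$ contains a short vector. If $\overline u$ is the mean of the projection of $Z$ onto $C$, then Jensen's inequality gives

$$\overline u\in C,\qquad\|\overline u\|^2\le\mathbb E\operatorname{dist}(Z,C)^2. \tag{15}$$

**Lemma 5.** *Let $\mathcal X\subseteq\mathbb R^n$ be nonempty and let $B:\mathcal X\to[0,\infty)$. Suppose that, for every finite $M\subseteq\mathcal X$ and every probability vector $q>0$ on $M$, some $a\in\mathbb R^M$ satisfies*

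$$\sum_{x\in M}q(x)D_x(a)\le\sum_{x\in M}q(x)B(x).$$

*Then there is a regularizer $f$ with $D(f,x)\le B(x)$ for all $x\in\mathcal X$.*

*Proof.* First fix a finite $M$. The set $\{(a,u):u\in C_x(a)\}$ is convex, so $D_x(a)$ is convex in $a$. Hence

$$\mathcal K:=\{z\in\mathbb R^M:\ \text{for some }a,\ z_x\ge D_x(a)\text{ for all }x\in M\}$$

is a convex, upward closed subset of the nonnegative orthant. It is nonempty by hypothesis.

Suppose that $B|_M$ is not in the closure of $\mathcal K$. Then some nonzero $q\ge0$ satisfies $\langle q,B|_M\rangle<\inf_{z\in\mathcal K}\langle q,z\rangle$. Adding a small positive constant to the entries of $q$ preserves this inequality, and normalizing $q$ then contradicts the hypothesis. So, for every $\eta>0$, some $a$ satisfies $D_x(a)\le B(x)+\eta$ on all of $M$.

Now choose $x_1,x_2,\ldots\in\mathcal X$ such that the pairs $(x_i,B(x_i))$ are dense in the graph of $B$. Let $a^N$ be the vector just obtained for $M=\{x_1,\dots,x_N\}$ and $\eta=1/N$, shifted so that $a^N_{x_1}=0$. By (15), the cell $C_{x_i}(a^N)$ contains a vector of norm at most $\sqrt{B(x_i)+1}$. Therefore

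$$|a^N_{x_i}|\le\|x_i-x_1\|\sqrt{1+\max\{B(x_1),B(x_i)\}} .$$

Along a diagonal subsequence, $a^N_{x_i}\to a_{x_i}$ for every $i$. Define

$$C_i:=\{u:\ \langle u,x_l-x_i\rangle\le a_{x_l}-a_{x_i}\ \text{ for all }l\}.$$

By (14), $\mathbb E\operatorname{dist}(Z,C_i)^2\le B(x_i)$. In particular, $C_i$ is nonempty. Set

$$f(x):=\sup_i\ \sup_{u\in C_i}\ \big\{a_{x_i}+\langle u,x-x_i\rangle\big\}.$$

This function is closed and convex, with $f(x_i)=a_{x_i}$ and $\partial f(x_i)\supseteq C_i$. Thus it is a regularizer, and $D(f,x_i)\le B(x_i)$. Density and lower semicontinuity extend the bound to all of $\mathcal X$. $\square$

*Proof of Theorems 1 and 2.* For Theorem 1, let $B(x)=\min_j\{c_1D(f_j,x)+c_2L_j\}$, and take $\lambda$ from Proposition 4(b). For Theorem 2, let $B(x)=\min\{\Psi(k_j,L_j):x\in V_j\}$, and take $\lambda=1$. Let $\mathcal X$ be the set where $B$ is finite. By (4), only finitely many $L_j$ lie below any given level, so at each $x\in\mathcal X$ the minimum is attained by some index $j(x)$.

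We verify the hypothesis of Lemma 5. Given $M$ and $q$, split $M$ into the nonempty classes $M_j=\{x\in M:j(x)=j\}$. Let $\mu$ be the probability vector that gives $M_j$ a mass proportional to $e^{-L_j}$ and is proportional to $q$ within each class. By (4), $\mu(M_j)\ge e^{-L_j}$.

Let $a$ be a transport vector of $\mu$. Since $\mu$ and $q$ have the same conditional law on $M_j$, Proposition 4 gives

$$\sum_{x\in M_j}q(x)D_x(\lambda a)\le\sum_{x\in M_j}q(x)B(x)$$

for each class. The vector $\lambda a$ is the same for all classes, so we can sum over $j$ and apply Lemma 5. $\square$

*Proof of Theorem 3.* Let $B=34\min_j\{D(f_j,\cdot)+2L_j\}$, a Borel function, and let $\lambda=1+\sqrt2$. We may assume that $\mathbb E\,B(X)<\infty$.

Suppose first that $\mu$ has finite support, with transport vector $a$. Form the classes $M_j$ as above and let $p_j=\mu(M_j)$. Apply Proposition 4(b) to $M_j$ with $L=\log(1/p_j)$. Gibbs' inequality and (4) give $\sum_jp_j\log(1/p_j)\le\sum_jp_jL_j$, and hence

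$$\mathbb E\,D_X(\lambda a)\le\mathbb E\,B(X). \tag{16}$$

For general $\mu$, the law of large numbers provides empirical measures $\mu_N$ that converge weakly to $\mu$ and satisfy $\int B\,d\mu_N\to\int B\,d\mu$. Let $a^N$ be their transport vectors, and let $\varphi_N(u)=\max_x\{\langle u,x\rangle-a^N_x\}$, shifted so that $\varphi_N(0)=0$. Then $\nabla\varphi_N(Z)\sim\mu_N$.

The $\varphi_N$ are uniformly Lipschitz on each ball. To see this, let $p\in\partial\varphi_N(u_0)$ with $\|u_0\|\le R$. By monotonicity, $\|\nabla\varphi_N\|\ge\|p\|/2$ almost everywhere on the cone

$$\{u:\langle p,u-u_0\rangle\ge\|p\|\,\|u-u_0\|/2\}.$$

The Gaussian measure of this cone is bounded below in terms of $R$ and $n$. Tightness of $(\mu_N)$ therefore bounds $\|p\|$.

A subsequence of $(\varphi_N)$ thus converges locally uniformly to a convex function, and its gradients converge almost everywhere. The limiting gradient maps $\gamma$ to $\mu$. By uniqueness, the limit is $\varphi$ up to a constant.

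Realize $X_N\sim\mu_N$ so that $X_N\to X$ almost surely. If $u_N\in C_{X_N}(a^N)$, then $X_N\in\partial\varphi_N(u_N)$. Every limit point $u$ of $(u_N)$ hence satisfies $X\in\partial\varphi(u)$, that is, $u\in\partial\varphi^*(X)$. Now (14), Fatou's lemma, and (16) give $\mathbb E\,D(f_\mu,X)\le\mathbb E\,B(X)$. $\square$

## 3. SHARPNESS AND APPLICATIONS

### 3.1. Orthogonal subspaces are asymptotically the worst case

The next result bounds the actual probability of reconstruction, for every regularizer. It interpolates between the values $2\log K$ and $2k$, familiar from $\ell_1$ minimization and from long blocks [4, 12]. Its first step is a reduction to an atomic norm, as in [17].

**Theorem 6.** *For every $\epsilon\in(0,1)$ there is a $K_0$ with the following property. Let $V_1,\dots,V_K$ be mutually orthogonal linear subspaces of dimension $k\ge1$, with $K\ge K_0$, and let $f$ be any regularizer. Then there is an $x^\star\in\bigcup_jV_j$ that, for each $m\le(1-\epsilon)\Psi(k,\log K)$, is the unique solution of (1) with probability at most $\epsilon$.*

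*Proof.* Let $s=s(k,\log K)$. Then $s\ge k+2\log K$, $m\le2s$, and $m-k\le(1-\epsilon)s$. All limits below are taken as $K\to\infty$, uniformly in $k$ and $m$.

For large $K$ we have $m<kK$, so $A$ is not injective, and a point where $f=\infty$ cannot be the unique solution. We may therefore assume that $f$ is finite, and hence continuous, on each $V_j$. Let $x^\star$ maximize $f$ over the union of their unit spheres, say $x^\star\in V_1$. By convexity, $f\le f(x^\star)$ on

$$\mathcal B=\Big\{\sum_jz_j:\ z_j\in V_j,\ \sum_j\|z_j\|\le1\Big\}.$$

Let $A_j$ be the restriction of $\sqrt m\,A$ to $V_j$. In orthonormal bases, these are independent standard Gaussian $m\times k$ matrices. If $x^\star$ is the unique solution, then $x^\star+\ker A$ misses the relative interior of $\mathcal B$. Separation within $\bigoplus_jV_j$ gives a vector $\xi$ with

$$A_1^\top\xi=x^\star,\qquad\|A_j^\top\xi\|\le1\quad\text{for all }j .$$

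If $m<k$, the first equation almost surely has no solution. Otherwise $\|\xi\|^{-2}\le\langle x^\star,(A_1^\top A_1)^{-1}x^\star\rangle^{-1}$, and the right side has law $\chi^2_{m-k+1}$. It is at most $(1-\epsilon/2)s$ with probability tending to one. It thus suffices to show that, for each fixed small $\eta>0$, with probability tending to one,

$$\min_{\|u\|=1}\ \max_{j\ge2}\|A_j^\top u\|\ge(1-6\eta)\sqrt s. \tag{17}$$

Let $\pi=\mathbb P\big(\chi_k^2\ge(1-\eta)^2s\big)$. We claim that $K\pi\to\infty$. By passing to subsequences, it is enough to consider two cases.

- If $k$ is bounded, then $s=(2+o(1))\log K$, and a single Gaussian coordinate gives $\pi\ge K^{-(1-\eta)^2-o(1)}$.
- If $k\to\infty$, let $s'=s(k,(1-\eta)\log K)$. Since $s(k,\cdot)$ is concave and positive, $s'\ge(1-\eta)s$. Under $\mathcal N(0,(s'/k)I_k)$, the squared norm therefore exceeds $(1-\eta)^2s$ with probability $1-o(1)$. This law has relative entropy $(1-\eta)\log K$, so data processing gives $(1-o(1))\log(1/\pi)\le(1-\eta)\log K+\log2$.

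This proves the claim. Now fix an integer $Q>4\eta^{-2}\log(3/\eta)$, and form $Q$ disjoint groups of $\lfloor(K-1)/Q\rfloor$ indices $j\ge2$. For a fixed unit vector $u$ and large $K$, the claim shows that the maximum of $\|A_j^\top u\|$ over a group has median at least $(1-\eta)\sqrt s$. By Gaussian concentration and independence of the groups,

$$\mathbb P\Big(\max_{j\ge2}\|A_j^\top u\|<(1-2\eta)\sqrt s\Big)\le e^{-Q\eta^2s/2}.$$

The unit sphere has an $\eta$-net of at most $(3/\eta)^{2s}$ points, and the union bound over this net tends to zero. Finally, with probability at least $1-Ke^{-s}\ge1-1/K$, every $A_j$ has operator norm at most $\sqrt m+\sqrt k+\sqrt{2s}\le4\sqrt s$. Passing from the net to the sphere gives (17). $\square$

The function equal to $0$ on $V_j$ and $+\infty$ elsewhere has $D=k$ on $V_j$. So Theorem 6 and (7) also limit the constants in Theorem 1. Taking $k=1$ shows that $c_2\ge2$ is necessary, and taking $k\gg\log K$ shows that $c_1\ge2$ is necessary.

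### 3.2. Unknown scales

For finite $f$ and a signal $x^\star$ that does not minimize $f$, the phase transition of (1) occurs at $\delta(f,x^\star)$ [4]. Unlike $\delta$, the bound $D$ depends on the scale of $f$. The next result shows that Theorem 1 also competes with the true phase transitions, up to constants and a doubly logarithmic cost for the scale. Part (a) is a version of a result in [27] without its decomposability assumption.

**Proposition 7.** *(a) If $f$ is finite and $x$ does not minimize $f$, then*

$$\inf_{\tau>0}\sqrt{D(\tau f,x)}\le\sqrt{\delta(f,x)}+2 .$$

*(b) For $f_j$ and $L_j$ as in Theorem 1, there is a regularizer $f$ such that, for all $x$, $j$, and $\tau>0$,*

$$D(f,x)\le136\,D(\tau f_j,x)+68L_j+136\log\big(4+|\log_2\tau|\big).$$

*Proof.* (a) The set $C=\partial f(x)$ is compact and does not contain $0$. So $\tau\mapsto\operatorname{dist}(z,\tau C)$ is convex and coercive on $[0,\infty)$. Let $\tau_0$ be a median of its smallest minimizer at $z=Z$. Let $\rho_-(z)$ and $\rho_+(z)$ be its minima over $\tau\le\tau_0$ and $\tau\ge\tau_0$.

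The smaller of $\rho_\pm(z)$ is $\operatorname{dist}(z,\operatorname{cone}C)$. By convexity, the larger is $\operatorname{dist}(z,\tau_0C)$. The difference $\rho_+-\rho_-$ is 2-Lipschitz and has median zero, so Gaussian isoperimetry bounds its second moment by 4. Minkowski's inequality proves the bound at $\tau_0$, and continuity in $\tau$ covers the case $\tau_0=0$.

(b) Let $C$ be a nonempty closed convex set, $\overline u$ the vector in (15), and $r\ge1$. Then $C+(r-1)\overline u\subseteq rC$. It follows that $D(rf_0,x)\le r^2D(f_0,x)$ for every regularizer $f_0$. Apply Theorem 1 to the functions $2^if_j$, $i\in\mathbb Z$, with lengths $L_j+2\log(|i|+3)$, and take $i=\lceil\log_2\tau\rceil$. $\square$

### 3.3. Reference signals

Consider a reference $\overline x$ with $\overline s$ nonzero entries, and a signal $x$. We define three counts:

- $k_1$ is the number of *new* entries, where $\overline x_i=0\ne x_i$.
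- $k_2$ is the number of *modified* entries, where $\overline x_i\ne0$ and $x_i\notin\{0,\overline x_i\}$.
- Each remaining entry of the support of $\overline x$ is either *copied* or *erased* in $x$, and $k_3$ is the size of the smaller of these two groups.

In the notation of [6], $k_1+k_2=\overline h+h$.

**Corollary 8.** *Given any $R$ references, there is a regularizer $f$, depending only on them, such that for every signal $x$ and each of the references,*

$$D(f,x)\le\Psi(k_1+k_2,L),\qquad L=\log\left[R\binom n{k_1}\binom{\overline s}{k_2}\binom{\overline s}{k_3}2^{k_1+k_2+k_3+4}\right].$$

*Proof.* Specify the reference, the three index sets, and one bit saying whether the third set is copied or erased. This description determines an affine subspace of dimension $k_1+k_2$ that contains $x$. The lengths satisfy (4), because $\sum_{k_1,k_2,k_3\ge0}2\cdot2^{-(k_1+k_2+k_3+4)}=1$. Apply Theorem 2. $\square$

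The dimension $n$ enters only through the new entries. When there are none, the bound is independent of $n$, although $f$ uses no knowledge of $x$. Not knowing the best of $R$ references adds only $\log R$ to $L$.

No fixed weights in (3) satisfy such a bound. Either $d_i\ge w_i$ on at least half of the support of $\overline x$, or $w_i\ge d_i$ on at least half of it. Accordingly, at $x^\star=\overline x$ or at $x^\star=0$, the directions in which (3) does not increase include an orthant of dimension at least $\overline s/2$. By Wendel's theorem [28], $\ker A$ meets this orthant nontrivially with probability at least $1/2$ when $m\le\overline s/4$. In contrast, Corollary 8 with $R=1$ gives $D<6$ at both signals.

### 3.4. Other signal models

**Table 1.** For each model, one convex regularizer satisfies the bound at every signal in the model.

| Model | Bound on $D(f,x)$ |
|---|---|
| Support in a rooted $k$-node subtree of a binary tree | $7.2\,k$ |
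| Piecewise constant signals with at most $k$ jumps | $3(k+1)+3k\log(en/k)$ |
| Range of a ReLU network with $k$ inputs and $q$ layers of at most $N\ge k$ units | $3k+3kq\log(eN/k)$ |
| $N\times N$ matrices of rank at most $r$, supported on $b$ rows and $b$ columns | $272\,rb+136\,b\log(eN/b)$ |

The first three rows follow from Theorem 2 and (6). The models are covered by at most $4^k$, $\binom{n-1}k$, and $(eN/k)^{kq}$ affine subspaces, of dimensions at most $k$, $k+1$, and $k$; see [8, 10] for the first and third counts.

For the last row, use one candidate for each $b\times b$ submatrix. It equals $2\sqrt b$ times the nuclear norm on matrices supported there, and $+\infty$ elsewhere. In (2), the tangent space at the signal contributes at most $2rb+4rb$. Its orthogonal complement contributes at most $b\,\mathbb E(\|\Gamma\|_{\rm op}-2\sqrt b)_+^2\le2b$, where $\Gamma$ is a standard Gaussian $b\times b$ matrix. The correct candidate thus has $D\le8rb$, and Theorem 1 applies with $L_j=2\log\binom Nb$. The gap found in [15] for combinations of the usual norms therefore does not extend to all convex regularizers.

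**Denoising.** Let $f$ be as in Theorem 2, let $x^\star\in\mathbb R^n$ be arbitrary, and let $\widehat x$ minimize $\frac12\|x^\star+\sigma Z-x\|^2+\sigma f(x)$. For any $x_0$ and $g\in\partial f(x_0)$, monotonicity gives $\langle x^\star-\widehat x+\sigma(Z-g),\widehat x-x_0\rangle\ge0$. This implies the standard inequality $\|\widehat x-x^\star\|^2\le\|x_0-x^\star\|^2+\sigma^2\|Z-g\|^2$ (cf. [29]). Hence

$$\mathbb E\|\widehat x-x^\star\|^2\le\min_j\big\{\operatorname{dist}(x^\star,V_j)^2+\sigma^2\Psi(k_j,L_j)\big\}.$$

This is a model selection bound of the type in [11], attained by a convex penalty.

## 4. CONCLUSIONS

Under Gaussian measurements, any countable family of convex regularizers can be replaced by a single one, at the cost of a constant factor and a code length in the sample complexity bound. This removes the need for oracle weights in reference-based compressed sensing, at a cost that depends on $n$ only through the new entries. It also shows that convex programs attain the order $k+\log K$ on every union of $K$ subspaces of dimension $k$. Two questions remain open: the best factor $c_1$ in Theorem 1, which lies between 2 and 34, and which models admit such regularizers that can be evaluated efficiently.
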